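\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate,hyperref}

\newcommand{\CC}{\mathbb{C}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Independence of rates for different orderings]{Independence of the rates of convergence for different subspace orderings in the method of alternating projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
There are $(N-1)!/2$ essentially different orders in which to project cyclically onto $N\ge3$ closed subspaces of a Hilbert space. We determine how the true speeds of convergence of these iterations can be related. We first show that their asymptotic rates are completely independent: any assignment of numbers in $[0,1)$ to the orderings is realised in finite dimensions. One may even prescribe the pairwise Friedrichs numbers together with the non-zero eigenvalues of every ordering, subject only to each eigenvalue lying in the interior of the region available to it individually. We then characterise, up to constants depending only on $N$, the families of functions which give the number of sweeps needed by each ordering to reach each accuracy. In particular, if one ordering reaches accuracy $e^{-t}$ in $n$ sweeps, then every ordering does so in $O(nt^{1-2/N}+tn^{1-2/N})$ sweeps, and for $N\ge4$ this is sharp for all $n$ and $t$. The constructions rest on the fact that the operators associated with the various orderings jointly form a convex set which is closed under tensor products and contains a ball whose radius does not depend on the dimension.
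\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Fix $N\ge3$ closed subspaces $M_1,\dots,M_N$ of a Hilbert space $X$, with intersection $M$, and write $P_1,\dots,P_N$ and $P_M$ for the corresponding orthogonal projections. One \emph{sweep} of the method of alternating projections in the order $\sigma\in S_N$ is the operator $T_\sigma=P_{\sigma(N)}\cdots P_{\sigma(1)}$. By Halperin's theorem \cite{Hal62} the powers of $T_\sigma$ converge strongly to $P_M$, so the ordering affects only the speed of convergence. This speed is measured by the \emph{asymptotic rate}
$$\rho_\sigma=\lim_{n\to\infty}\|T_\sigma^n-P_M\|^{1/n},$$
which is the spectral radius of $T_\sigma-P_M$, and more finely by the number
$$n_\sigma(t)=\min\big\{n\ge1:\|T_\sigma^n-P_M\|\le e^{-t}\big\},\quad t\ge1,$$
of sweeps needed to reach accuracy $e^{-t}$. We say that $\sigma$ \emph{terminates} if $T_\sigma^n=P_M$ for some $n$. Shifting $\sigma$ cyclically or reversing it leaves $\rho_\sigma$ unchanged and alters $n_\sigma(t)$ by at most $1$. We therefore consider only the orderings in
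$$\Gamma=\big\{\sigma\in S_N:\sigma(1)=1,\ \sigma(2)<\sigma(N)\big\},$$
which correspond to the $(N-1)!/2$ Hamiltonian cycles of the complete graph on $N$ vertices. It is known that either $\rho_\sigma=1$ for all $\sigma$ or $\rho_\sigma<1$ for all $\sigma$; see for instance \cite{BGM12}.

The problem of choosing a good ordering has mostly been studied through upper bounds. Let $C=(c_{k,\ell})$ be the \emph{Friedrichs matrix} of the subspaces, whose entries are the Friedrichs numbers $c_{k,\ell}=\|P_kP_\ell-P_{M_k\cap M_\ell}\|$. If the subspaces are \emph{pairwise quasi-disjoint}, meaning that $M_k\cap M_\ell=M$ for $k\ne\ell$, then an estimate of Deutsch and Hundal \cite{DeHu97} gives
\begin{equation}\label{eq:KW}
\rho_\sigma\le r_\sigma,\quad\text{where}\quad r_\sigma=\prod_{k=1}^Nc_{\sigma(k),\sigma(k+1)}
\end{equation}
and indices are read modulo $N$. Kayalar and Weinert \cite{KaWe88} had proved this under a stronger hypothesis and had proposed a greedy algorithm for minimising $r_\sigma$. Darwin, Jha, Roy, Seifert, Steele and Stigant \cite{DJRSSS} showed that every symmetric matrix with zero diagonal and entries in $[0,1]$ is a Friedrichs matrix. They deduced that minimising $r_\sigma$ is NP-hard, and they determined how far the greedy ordering can be from doing so. These results concern $r_\sigma$ rather than $\rho_\sigma$. Indeed, the subspaces constructed in \cite[Theorem~2.1]{DJRSSS} satisfy $T_\sigma=0$ for all $\sigma$. For hyperplanes, Oswald and Zhou \cite{OsZh17} proved that a suitable reordering improves the general error bound, Sun and Ye \cite{SuYe16} compared cyclic with random projections in the worst case, and Yu and Diakonikolas \cite{YuDi26} recently obtained tight bounds which depend on the ordering.

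Here we ask which families $(\rho_\sigma)_{\sigma\in\Gamma}$ and $(n_\sigma)_{\sigma\in\Gamma}$ actually occur. To our knowledge this has not been determined before for any $N\ge4$. Section~\ref{sec:return} contains an operator-valued counterpart of the construction in \cite{DJRSSS}, which allows each ordering to be perturbed without disturbing the others. In Section~\ref{sec:rates} we use it to prove that \emph{every point of $[0,1)^\Gamma$ is a family of asymptotic rates}. If the Friedrichs matrix is prescribed as well, then the possible families still fill a box, up to its boundary, and even the eigenvalues of the operators $T_\sigma$ can be chosen independently (Theorem~\ref{thm:spec}). Thus the ordering which minimises $r_\sigma$ may be the only one that fails to terminate.

At finite accuracy the orderings do constrain one another. In Section~\ref{sec:speed} we find how rapidly a single ordering can accelerate after a slow start, and in Section~\ref{sec:gain} we describe all possible families $(n_\sigma)_{\sigma\in\Gamma}$ up to constants (Theorem~\ref{thm:profiles}). One consequence is the inequality
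\begin{equation}\label{eq:gain}
n_\tau(t)\lesssim n_\sigma(t)\,t^{1-2/N}+t\,n_\sigma(t)^{1-2/N},\quad \sigma,\tau\in\Gamma,\ t\ge1,
\end{equation}
which for $N\ge4$ is sharp for all values of $t$ and $n_\sigma(t)$. So for problems on which every ordering needs at least $\log(1/\varepsilon)$ sweeps to reach accuracy $\varepsilon$, the largest factor that can be saved by reordering has exact order $(\log(1/\varepsilon))^{1-2/N}$.

Throughout, $a\lesssim b$ means that $a/b$ is bounded by a constant depending only on $N$, and $a\asymp b$ means that $a\lesssim b\lesssim a$. We do not try to optimise these constants, and we place no restriction on the dimensions or codimensions of the subspaces. Subspaces are called \emph{independent} if their algebraic sum is direct. We work over $\CC$. All statements about $\rho_\sigma$, $n_\sigma$ and Friedrichs numbers carry over to real spaces by complexification and restriction of scalars.

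\section{Return operators}\label{sec:return}

To compare the orderings we let them all act on the subspace $M_1$. The \emph{return operators} of $M_1,\dots,M_N$ are the contractions
$$H_\sigma=P_1P_{\sigma(N)}\cdots P_{\sigma(2)}\big|_{M_1},\quad\sigma\in\Gamma.$$
For any contraction $H$ and $t\ge1$ let $\nu(H,t)=\min\{n\ge1:\|H^n\|\le e^{-t}\}$, where $\min\emptyset=\infty$. When studying given subspaces we may pass to $M^\perp$, which does not affect the Friedrichs matrix, and so assume that $M=\{0\}$. The operators $T_\sigma$ and $H_\sigma$ are the products, in the two possible orders, of $P_1\colon X\to M_1$ and $P_{\sigma(N)}\cdots P_{\sigma(2)}\colon M_1\to X$. Hence they have the same non-zero spectrum, with the same algebraic multiplicities in finite dimensions, and
\begin{equation}\label{eq:nu}
\nu(H_\sigma,t)-1\le n_\sigma(t)\le\nu(H_\sigma,t)+1,\quad t\ge1.
\end{equation}

Let $C$ be a symmetric $N\times N$ matrix with zero diagonal and entries in $[0,1]$, and define $r_\sigma$ as in \eqref{eq:KW}. A family $(H_\sigma)_{\sigma\in\Gamma}$ of operators on a Hilbert space $Y$ is \emph{realisable} if, after a unitary identification of $Y$ with $M_1$, it is the family of return operators of some subspaces $M_1,\dots,M_N$. It is \emph{$C$-realisable} if the subspaces can be chosen so that $\|P_kP_\ell\|\le c_{k,\ell}$ for $k\ne\ell$. The two notions agree when all off-diagonal entries of $C$ equal $1$. Part (b) of our first lemma is the usual convexity property of matrix ranges; compare \cite{Ar72}.

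\begin{lem}\label{lem:ops}\leavevmode
\begin{enumerate}[\upshape(a)]
\item Direct sums of $C$-realisable families are $C$-realisable.
\item Let $(H^i_\sigma)$ be $C$-realisable on $Y_i$ for $1\le i\le p$, and let $V_i\colon Y\to Y_i$ satisfy $\sum_iV_i^*V_i\le I$. Then $(\sum_iV_i^*H^i_\sigma V_i)$ is $C$-realisable. In particular, the $C$-realisable families on $Y$ form a convex set.
\item If $(H_\sigma)$ and $(H'_\sigma)$ are realisable, then so is $(H_\sigma\otimes H'_\sigma)$.
\item A $C$-realisable family on $\CC^m$ can be $C$-realised in a space of dimension at most $N!\,m$.
\item If $(H_\sigma)$ is $C$-realisable on $Y$ and $0<\theta<1$, then $(\theta H_\sigma)$ can be $C$-realised by independent subspaces, in a finite-dimensional space if $\dim Y<\infty$.
\end{enumerate}
\end{lem}

\begin{proof}
For (a) and (c), take direct sums and tensor products of the subspaces. In (b) we may assume that $\sum_iV_i^*V_i=I$, because the zero family is $C$-realisable. Then $V=(V_1,\dots,V_p)$ is an isometry of $Y$ into $\bigoplus_iY_i$. Realise the direct sum of the families and replace its first subspace by the range of $V$. This compresses the return operators and does not increase any of the norms $\|P_kP_\ell\|$.

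For (d), replace $M_k$, $k\ge2$, by the span of the spaces $P_{\sigma(j)}\cdots P_{\sigma(2)}M_1$ with $\sigma\in\Gamma$ and $\sigma(j)=k$. This is a subspace of $M_k$ of dimension at most $|\Gamma|m$, and by induction on $j$ the vectors $P_{\sigma(j)}\cdots P_{\sigma(2)}x$, $x\in M_1$, are unchanged. For (e), take linearly independent unit vectors $v_1,\dots,v_N\in\CC^N$ with mutual inner products $\theta^{1/N}$, and replace $M_k$ by $M_k\otimes\CC v_k$.
\end{proof}

The construction in \cite[Theorem~2.1]{DJRSSS} uses a separate direct summand for each edge of the complete graph. Using instead one for each Hamiltonian cycle, we find that the realisable families contain a ball. It is essential for what follows that its radius does not depend on $Y$.

\begin{prp}\label{prp:ball}
Let $\delta=2^{-N}/|\Gamma|$. Every family $(K_\sigma)_{\sigma\in\Gamma}$ of operators on a Hilbert space $Y$ such that $\|K_\sigma\|\le\delta r_\sigma$ for all $\sigma$ is $C$-realisable.
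\end{prp}

\begin{proof}
Fix $\sigma\in\Gamma$ and write $K_\sigma=\delta r_\sigma U$ with $\|U\|\le1$. Let $D$ be the operator matrix on $Y^N$ with entries
$$D_{\sigma(k+1),\sigma(k)}=\tfrac12c_{\sigma(k),\sigma(k+1)}I\quad(1\le k<N),\qquad D_{1,\sigma(N)}=\tfrac12c_{\sigma(N),1}U,$$
and zeros elsewhere. Then $\|D\|\le1/2$, so $G=I+D+D^*$ is positive. The restrictions $E_k\colon Y\to Y^N$ of $G^{1/2}$ to the coordinate spaces satisfy $E_k^*E_\ell=G_{k,\ell}$, and in particular they are isometries. Let $M_k$ be the range of $E_k$. Then $P_k=E_kE_k^*$ and $\|P_kP_\ell\|=\|G_{k,\ell}\|\le c_{k,\ell}$ for $k\ne\ell$. The return operator for $\tau\in\Gamma$ is identified by $E_1$ with
$$G_{1,\tau(N)}G_{\tau(N),\tau(N-1)}\cdots G_{\tau(2),1}.$$
For $\tau=\sigma$ this equals $2^{-N}r_\sigma U=|\Gamma|K_\sigma$. For $\tau\ne\sigma$ it vanishes, since the cycle $\tau$ has an edge not belonging to the cycle $\sigma$. The average of these families over $\sigma\in\Gamma$ is $(K_\tau)$, and Lemma~\ref{lem:ops}(b) completes the proof.
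\end{proof}

\section{Independence of the asymptotic rates}\label{sec:rates}

Which eigenvalues are available to a single ordering, given the matrix $C$? Let $\Omega_\sigma$ be the compact set of all products
$$\prod_{k=1}^N(v_{\sigma(k)},v_{\sigma(k+1)}),$$
where $v_1,\dots,v_N\in\CC^N$ are unit vectors with $|(v_k,v_\ell)|\le c_{k,\ell}$ for $k\ne\ell$. Such a product is the return operator $H_\sigma$ of the lines $\CC v_k$. Conversely, for every $C$-realisable family we have
\begin{equation}\label{eq:range}
(H_\sigma x,x)\in\Omega_\sigma,\quad x\in M_1,\ \|x\|=1.
\end{equation}
To see this let $x_1=x$ and $x_k=P_{\sigma(k)}x_{k-1}$ for $2\le k\le N$. If some $x_k$ vanishes then $(H_\sigma x,x)=0\in\Omega_\sigma$. Otherwise take $v_{\sigma(k)}=x_k/\|x_k\|$. Since $(x_{k-1},x_k)=\|x_k\|^2$, the product telescopes to $(x_N,x_1)=(H_\sigma x,x)$. A similar reduction to lines is used in \cite{Fe19} to estimate the norm of a single sweep.

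Thus $\Omega_\sigma$ is the set of $\sigma$-entries of $C$-realisable families of scalars. By the results of Section~\ref{sec:return} it is convex, and it has $0$ as an interior point unless $r_\sigma=0$, in which case $\Omega_\sigma=\{0\}$. Our first main result shows that inside these sets the spectra of the different orderings are unrelated.

\begin{thm}\label{thm:spec}
Let $N\ge3$ and let $C$ be a symmetric $N\times N$ matrix with zero diagonal and entries in $[0,1]$.
\begin{enumerate}[\upshape(a)]
\item For pairwise quasi-disjoint subspaces with Friedrichs matrix $C$, the spectrum of $T_\sigma-P_M$ is contained in $\Omega_\sigma$ for every $\sigma\in\Gamma$.
\item For each $\sigma\in\Gamma$ let $\Lambda_\sigma$ be a finite, possibly empty, multiset of non-zero interior points of $\Omega_\sigma$. Then there are independent subspaces with Friedrichs matrix $C$ such that each $T_\sigma$ has finite rank and its non-zero eigenvalues, counted with algebraic multiplicity, are exactly $\Lambda_\sigma$.
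\end{enumerate}
In {\upshape(b)} the space may be taken finite-dimensional if all entries of $C$ are less than $1$, or if the Friedrichs numbers are only required not to exceed the entries of $C$.
\end{thm}

Proposition~\ref{prp:ball} permits only small perturbations, but in high dimensions these can move the spectrum a long way. The next lemma is a finite-dimensional form of the known fact that positive operators can be limits of nilpotent ones \cite{He74}. For a continuous function $f$ on the unit circle we write $[f]_m=(\hat f(j-\ell))_{0\le j,\ell<m}$ for its $m\times m$ Toeplitz matrix. Recall that $\|[f]_m\|\le\|f\|_\infty$, and that $[f]_m\ge0$ if $f\ge0$.

\begin{lem}\label{lem:nil}
For every $\varepsilon>0$ there are square matrices $B,Z_0,Z_1$ such that $0\le B\le I$, $\|Z_i-B\|\le3\varepsilon$ for $i=0,1$, the matrix $Z_0$ is nilpotent, and the only non-zero eigenvalue of $Z_1$ is $1$, with algebraic multiplicity one.
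\end{lem}

\begin{proof}
Let $g(z)=1-(1-z)^a$ and $b=\max\{\re g,0\}$, where $0<a<1$. On the unit circle $0\le b\le1$ and $|g-b|\le2^a\sin(\pi a/2)+2^a-1$. Choose $a$ so that this bound is at most $\varepsilon$, and let $Z=[g]_m$ and $A=[b]_m$. Then $Z$ is strictly lower triangular, $0\le A\le I$ and $\|Z-A\|\le\varepsilon$. Let $a_1\le\dots\le a_m$ be the eigenvalues of $A$. If $u=m^{-1/2}(1,\dots,1)$, then $(Au,u)$ is a Fej\'er mean of $b$ at the point $1$. As $b(1)=1$, we may fix $m$ so large that $a_m\ge1-\varepsilon$.

For $0\le s\le1$ the eigenvalues of $A+s(Z-A)$ lie in the union of the closed discs of radius $\varepsilon$ about the points $a_j$. By continuity each component of this union contains an eigenvalue of $Z$, that is to say $0$. Hence $a_1\le\varepsilon$ and $a_{j+1}-a_j\le2\varepsilon$ for $1\le j<m$. Pass to an orthonormal basis in which $A=\diag(a_1,\dots,a_m)$, and let $B=A\oplus1$, $Z_1=Z\oplus1$ and $Z_0=0\oplus Z$. These matrices have the required properties, because $\|(A\oplus1)-(0\oplus A)\|\le2\varepsilon$.
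\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spec}]
In (a) we may assume that $M=\{0\}$, and then $\|P_kP_\ell\|=c_{k,\ell}$ for $k\ne\ell$. The claim follows from \eqref{eq:range}, since the spectrum of $H_\sigma$ lies in the closure of its numerical range.

For (b), first fix $\sigma\in\Gamma$ and a non-zero interior point $\lambda$ of $\Omega_\sigma$. There are $\eta\in(0,1)$ and a $C$-realisable family $(h_\tau)$ of scalars such that $(1-\eta)h_\sigma=\lambda$. Note that $|h_\tau|\le r_\tau$ for all $\tau$. Apply Lemma~\ref{lem:nil} with $3\varepsilon=\eta\delta$, and put $Z_\sigma=Z_1$ and $Z_\tau=Z_0$ for $\tau\ne\sigma$. Then
$$(1-\eta)h_\tau Z_\tau=(1-\eta)h_\tau B+\eta K_\tau,\quad\tau\in\Gamma,$$
where $K_\tau=\eta^{-1}(1-\eta)h_\tau(Z_\tau-B)$ has norm at most $\delta r_\tau$. The family $(K_\tau)$ is $C$-realisable by Proposition~\ref{prp:ball}, and so is $(h_\tau B)=(B^{1/2}(h_\tau I)B^{1/2})$ by Lemma~\ref{lem:ops}. By convexity $((1-\eta)h_\tau Z_\tau)$ is $C$-realisable. Its $\sigma$-entry has the single, simple, non-zero eigenvalue $\lambda$, and all its other entries are nilpotent.

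Now choose $\theta\in(0,1)$ so that $\theta^{-1}\Lambda_\sigma$ lies in the interior of $\Omega_\sigma$ for every $\sigma$. Take the direct sum of the families just constructed over all $\sigma\in\Gamma$ and $\lambda\in\theta^{-1}\Lambda_\sigma$, and apply Lemma~\ref{lem:ops}(e). This gives independent subspaces of a finite-dimensional space with the required eigenvalues, whose Friedrichs numbers do not exceed the entries of $C$.

Finally, \cite[Theorem~2.1]{DJRSSS} and its proof provide independent subspaces with Friedrichs matrix $C$ for which every product of three distinct projections vanishes, and the ambient space is finite-dimensional if all entries of $C$ are less than $1$. Adding these subspaces as a direct summand makes the Friedrichs matrix equal to $C$ and replaces each $T_\sigma$ by $T_\sigma\oplus0$.
\end{proof}

Let $R_\sigma=\max\{|\lambda|:\lambda\in\Omega_\sigma\}$. Then $\delta r_\sigma\le R_\sigma\le r_\sigma$. If $I+C$ is positive semidefinite, then it is a Gram matrix and $R_\sigma=r_\sigma$.

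\begin{cor}\label{cor:rates}\leavevmode
\begin{enumerate}[\upshape(a)]
\item The possible families $(\rho_\sigma)_{\sigma\in\Gamma}$ of asymptotic rates are exactly the points of $[0,1)^\Gamma$ and the point $(1,\dots,1)$. The former all occur for independent subspaces of finite-dimensional spaces.
\item For pairwise quasi-disjoint subspaces with Friedrichs matrix $C$ we have $\rho_\sigma\le R_\sigma$ for all $\sigma$. Every family such that, for each $\sigma$, either $\rho_\sigma=0$ or $0<\rho_\sigma<R_\sigma$ occurs for such subspaces.
\end{enumerate}
\end{cor}

\begin{proof}
By convexity $\Omega_\sigma$ has interior points of every modulus in $(0,R_\sigma)$, so (b) follows from Theorem~\ref{thm:spec}. If all off-diagonal entries of $C$ equal $1$ then $R_\sigma=1$, and the theorem realises every point of $[0,1)^\Gamma$ in finite dimensions. An infinite direct sum of such examples realises $(1,\dots,1)$. No other family occurs, by the dichotomy recalled in Section~\ref{sec:intro}, which also follows from Lemma~\ref{lem:start} below.
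\end{proof}

In particular we obtain a lower bound for the ordering problem which requires no hypothesis from complexity theory.

\begin{cor}\label{cor:alg}
Let $N\ge4$ and suppose that the off-diagonal entries of $C$ are positive. Then every subset of $\Gamma$ is the set of terminating orderings for some independent subspaces with Friedrichs matrix $C$. Moreover, a deterministic algorithm which is given $C$, and may ask for the non-zero eigenvalues of $T_\sigma$ for orderings $\sigma$ of its choice, needs $(N-1)!/2-1$ queries in the worst case to find an ordering minimising $\rho_\sigma$.
\end{cor}

\begin{proof}
Fix $\lambda>0$ interior to all the sets $\Omega_\sigma$, and let each $\Lambda_\sigma$ be either empty or $\{\lambda\}$. This proves the first claim. For the second, answer $\{\lambda\}$ to every query. If the algorithm stops after at most $|\Gamma|-2$ queries, then some ordering has been neither queried nor returned. The answers are consistent with this being the only ordering that terminates.
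\end{proof}

\section{Sharp estimates for the acceleration of a single ordering}\label{sec:speed}

In this section we show that all orderings start at comparable speeds, and we determine how quickly one of them can then pull ahead. From now on
$$\alpha=1-\frac2N,\qquad\beta=\frac2N.$$
Suppose that $M_1\ne\{0\}$, and let
$$q(x)=\sum_{k=1}^N\|x-P_kx\|^2,\qquad\mu=\inf\{q(x):x\in M_1,\ \|x\|=1\}.$$
Neither quantity depends on the ordering. The first two lemmas collect estimates of a familiar kind. The numerical range of a product of projections was used to study rates of convergence in \cite{BaSe16}, and the optimal region containing it is identified in \cite{SNWKJ23}; see also \cite{BGM12,PGNG25}. We include proofs because the exact angle in (a) determines the exponent in \eqref{eq:gain}.

\begin{lem}\label{lem:sector}
Let $\sigma\in\Gamma$, $A=I-H_\sigma$ and $x\in M_1$. Then
\begin{enumerate}[\upshape(a)]
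\item $(Ax,x)$ lies in the closed sector $|\arg z|\le\pi/2-\pi/N$;
\item $\|Ax\|^2\le2(1-1/N)\re(Ax,x)$;
\item $\re(Ax,x)\asymp q(x)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $x_1=x$ and $x_k=P_{\sigma(k)}x_{k-1}$ for $2\le k\le N$, and put $d_k=x_k-x_{k-1}$ for $1\le k\le N$, where $x_0=x_N$. Then $Ax=P_1d_1$ and $(d_k,x_k)=0$ for $k\ge2$. Hence
$$(Ax,x)=\sum_{k=1}^N(d_k,x_k)=\big((I-S)\mathbf x,\mathbf x\big),$$
where $\mathbf x=(x_1,\dots,x_N)$ and $S$ is the cyclic shift on $X^N$. As $S$ is unitary and $S^N=I$, this is a non-negative combination of the numbers $1-e^{2\pi ij/N}$, which proves (a). It also shows that $2\re(Ax,x)=\sum_k\|d_k\|^2$. Since $\sum_kd_k=0$ we have $\|d_1\|^2\le(N-1)\sum_{k\ge2}\|d_k\|^2$, and (b) follows.

For (c), note that $\|x-P_{\sigma(k)}x\|\le\|x-x_k\|\le\sum_j\|d_j\|$. Conversely, the orthogonal decompositions
$$x-x_k=(x-P_{\sigma(k)}x)+P_{\sigma(k)}(x-x_{k-1}),\quad2\le k\le N,$$
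give $\|x-x_k\|^2\le q(x)$, and hence $\|d_k\|^2\le4q(x)$, for all $k$.
\end{proof}

\begin{lem}\label{lem:start}
If $\nu(H_\sigma,1)<\infty$ for some $\sigma\in\Gamma$, then $\mu>0$ and
$$\nu(H_\tau,1)\asymp\|(I-H_\tau)^{-1}\|\asymp\mu^{-1},\quad\tau\in\Gamma.$$
\end{lem}

\begin{proof}
The Neumann series shows that $A=I-H_\sigma$ is invertible, with $\|A^{-1}\|\le2\nu(H_\sigma,1)$. By Lemma~\ref{lem:sector}(a) the imaginary part of the form $(Ax,x)$ is dominated by $\cot(\pi/N)$ times its real part, so the Cauchy--Schwarz inequality for sectorial forms gives
$$|(Ay,x)|^2\lesssim\re(Ay,y)\,\re(Ax,x),\quad x,y\in M_1.$$
Taking $\|x\|=1$ and $y=A^{-1}x$ we obtain $1\lesssim\|A^{-1}\|q(x)$. Thus $\mu>0$ and $\mu^{-1}\lesssim\|A^{-1}\|$. Next, for every $\tau$, parts (b) and (c) of Lemma~\ref{lem:sector} give
$$\|x\|^2-\|H_\tau x\|^2\ge\frac2N\re\big((I-H_\tau)x,x\big)\gtrsim\mu\|x\|^2.$$
As $\mu\le N$, it follows that $\nu(H_\tau,1)\lesssim\mu^{-1}$. The first part of the proof now applies to every $\tau$.
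\end{proof}

\begin{prp}\label{prp:limit}
Let $H$ be a member of a realisable family, and suppose that $\|H^m\|\le e^{-s}$, where $1\le s\le m$. Then
$$\nu(H,t)\lesssim m(t/s)^\beta,\quad1\le t\le s.$$
\end{prp}

\begin{proof}
Let $A=I-H$ and $F(z)=e^{-zA}$. By Lemma~\ref{lem:sector}(a), $\|F(z)\|\le1$ whenever $|\arg z|\le\pi/N$. Since $\|H^j\|\le e^{s-js/m}$ for $j\ge0$ and $1-e^{-y}\ge y/2$ for $0\le y\le1$, we have
$$\|F(4m)\|\le e^{-4m}\sum_{j\ge0}\frac{(4m)^j}{j!}e^{s-js/m}=\exp\big(s-4m(1-e^{-s/m})\big)\le e^{-s}.$$
Hence $\|F(u)\|\le e^{-s}$ for all real $u\ge4m$. The sine function maps the strip $0\le\re\zeta\le\pi/2$ into the closed right half-plane, and it maps the line $\re\zeta=\pi/2$ into $[1,\infty)$. So the function $\zeta\mapsto F(4m(\sin\zeta)^\beta)$, which is continuous on the strip and holomorphic in its interior, is bounded in norm by $1$ on the strip and by $e^{-s}$ on its right edge. By the three lines theorem its norm at a real point $\zeta$ is at most $e^{-2s\zeta/\pi}$. Since $\zeta\ge\sin\zeta$, this gives
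\begin{equation}\label{eq:semigroup}
\|F(u)\|\le\exp\Big(-\frac{2s}{\pi}\Big(\frac u{4m}\Big)^{N/2}\Big),\quad0\le u\le4m.
\end{equation}

We now return to the powers of $H$. Lemma~\ref{lem:sector}(b) says that $A=(1-1/N)(I-U)$ for some contraction $U$. If $\lambda=(1-1/N)(1-w)$ with $|w|\le1$, then
$$|1-\lambda|^2\le1-\frac2N\re\lambda\le|e^{-\lambda/N}|^2.$$
Von Neumann's inequality for $U$ therefore yields $\|He^{A/N}\|\le1$. Together with \eqref{eq:semigroup} this shows that
$$\|H^n\|\le\|F(n/N)\|\le\exp\big(-\gamma s(n/m)^{N/2}\big),\quad1\le n\le m,$$
where $\gamma=(2/\pi)(4N)^{-N/2}$. Since also $\nu(H,t)\le m$, we obtain $\nu(H,t)\le\lceil m(t/\gamma s)^\beta\rceil$. The rounding is harmless because $m(t/s)^\beta\ge m/s\ge1$.
\end{proof}

If $n=\nu(H,t)$ is finite, then the proposition applies with $m=n$ and $s=\min\{n,t\}$, and it gives
\begin{equation}\label{eq:first}
\nu(H,1)\lesssim\frac{n}{\min\{n,t\}^\beta}=\max\{n^\alpha,nt^{-\beta}\}.
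\end{equation}
We next construct matrices for which \eqref{eq:first} is sharp for all $t$ at once. The scalar ingredient is the observation that the $N$-th power of any point of the regular $N$-gon is a cyclic product of $N$ inner products of unit vectors; see \cite{PGNG25} and the references there. The device of applying a probability generating function to a contraction is studied in \cite{Du11}.

\begin{prp}\label{prp:fast}
For each $m\ge1$ there is a nilpotent $m\times m$ matrix $\Phi_m$ which, for every $\sigma\in\Gamma$, is the $\sigma$-entry of some realisable family, and which satisfies
$$\nu(\Phi_m,t)\asymp\min\{m,m^\alpha t^\beta\},\quad t\ge1.$$
\end{prp}

\begin{proof}
Let $\omega=e^{2\pi i/N}$ and let $\Pi$ be the convex hull of the powers of $\omega$. Let $\psi$ be the multiple of the Schwarz--Christoffel integral $\int_0^z(1-\zeta^N)^{-\beta}\,d\zeta$ for which $\psi(1)=1$. It maps the closed unit disc continuously onto $\Pi$, and $\psi(z)=\sum_{j\ge0}a_jz^{jN+1}$ with $a_j>0$. Hence the equation $\varphi(z^N)=\psi(z)^N$ defines a function
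$$\varphi(z)=\sum_{j\ge1}p_jz^j,\qquad p_j\ge0,\quad\sum_{j\ge1}p_j=1.$$
The integral shows that $1-\psi(x)\asymp(1-x)^\alpha$ on $[0,1]$, and therefore
\begin{equation}\label{eq:phi}
1-\varphi(e^{-y})\asymp y^\alpha,\quad0<y\le1.
\end{equation}
Let $\Phi_m=[\varphi]_m=\varphi(J)$, where $J=[z]_m$ is the nilpotent shift. Then $\Phi_m^m=0$.

Fix $\sigma$. If $w=\sum_jt_j\omega^j$ is a convex combination of the vertices of $\Pi$, then the unit vectors $v_{\sigma(k)}=(t_j^{1/2}\omega^{-jk})_{j=1}^N$ satisfy $(v_{\sigma(k)},v_{\sigma(k+1)})=w$ for all $k$. Thus every value of $\varphi$ is the $\sigma$-entry of a realisable family of scalars. For $|z|=1$ let $e_z$ be the column vector $(z^{-j})_{0\le j<m}$. The pair $(I,\Phi_m)$ is the mean over the unit circle of the continuous function $z\mapsto(e_ze_z^*,\varphi(z)e_ze_z^*)$, which takes values in a finite-dimensional space. So it is a finite convex combination of values of this function, say at points $z_i$ with weights $s_i$. Lemma~\ref{lem:ops}(b), with $V_i=s_i^{1/2}e_{z_i}^*$, shows that $\Phi_m$ is the $\sigma$-entry of a realisable family.

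The norm of $\Phi_m^n$ is at most the sum of the first $m$ Taylor coefficients of $\varphi^n$. By \eqref{eq:phi} there is a constant $\gamma>0$, depending only on $N$, such that
$$\|\Phi_m^n\|\le e^{my}\varphi(e^{-y})^n\le\exp(my-\gamma ny^\alpha),\quad0<y\le1.$$
For $t\le m$ the choice $y=t/m$ gives $\nu(\Phi_m,t)\lesssim m^\alpha t^\beta$. As $\nu(\Phi_m,t)\le m$ for all $t$, the upper bound follows. For the lower bound let $u=m^{-1/2}(1,\dots,1)$. Then
$$\big((I-\Phi_m)u,u\big)=\sum_{j\ge1}p_j\min\{j/m,1\}\le2\big(1-\varphi(e^{-1/m})\big)\lesssim m^{-\alpha}.$$
By Lemmas~\ref{lem:sector}(c) and~\ref{lem:start} we have $\nu(\Phi_m,1)\gtrsim m^\alpha$, and \eqref{eq:first} completes the proof.
\end{proof}

\section{Sharp estimates for the gain from reordering}\label{sec:gain}

We have now met two restrictions on the functions $n_\sigma$, namely Lemma~\ref{lem:start} and Proposition~\ref{prp:limit}. Submultiplicativity of the norm adds
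\begin{equation}\label{eq:sub}
\nu(H,s)\le\nu(H,t)\le\frac{2t}s\,\nu(H,s),\quad1\le s\le t,
\end{equation}
for any contraction $H$. Our second main result says that there are no others. Call $f\colon[1,\infty)\to[1,\infty)$ a \emph{profile} if
\begin{enumerate}[(i)]
\item $f(t)$ is non-decreasing;
\item $f(t)/t$ is non-increasing;
\item $\max\{f(t),t\}/t^{2/N}$ is non-decreasing.
\end{enumerate}
Examples are the functions $\min\{\kappa t^p,\kappa^{1/(1-p)}\}$ with $2/N\le p<1$ and the linear functions $\kappa t$, where $\kappa\ge1$. The pointwise infimum of any non-empty set of profiles is a profile.

\begin{thm}\label{thm:profiles}
Let $N\ge3$.
\begin{enumerate}[\upshape(a)]
\item For any $N$ closed subspaces whose asymptotic rates are less than $1$, there are profiles $f_\sigma$, $\sigma\in\Gamma$, all taking the same value at $t=1$, such that
\begin{equation}\label{eq:profile}
n_\sigma(t)\asymp f_\sigma(t),\quad\sigma\in\Gamma,\ t\ge1.
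\end{equation}
\item Conversely, for any profiles $f_\sigma$, $\sigma\in\Gamma$, all taking the same value at $t=1$, there are $N$ independent closed subspaces of a Hilbert space for which \eqref{eq:profile} holds. If \eqref{eq:profile} is required only for $1\le t\le t_0$, then the space may be taken finite-dimensional.
\end{enumerate}
In all cases the implied constants depend only on $N$.
\end{thm}

\begin{proof}
By \eqref{eq:nu} we may work with $\nu(H_\sigma,t)$ in place of $n_\sigma(t)$.

(a) We assume that $M=\{0\}$, and also that $M_1\ne\{0\}$, since otherwise we may take $f_\sigma=1$. For $a,s\ge1$ let $u=\min\{a,s\}$ and
\begin{equation}\label{eq:G}
G_{a,s}(t)=\begin{cases}a(t/u)^\beta,&1\le t\le u,\\ a,&u\le t\le s,\\ at/s,&t\ge s.\end{cases}
\end{equation}
This is a profile. Indeed, (i) and (ii) are clear, and (iii) holds because $G_{a,s}(t)\ge t$ on the first interval, while $G_{a,s}(t)\le t$ on the second unless that interval is a single point.

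If $a=\nu(H_\sigma,s)$, then $\nu(H_\sigma,t)\lesssim G_{a,s}(t)$ for all $t\ge1$. For $t\ge u$ this follows from \eqref{eq:sub}, and for $t\le u$ it follows from Proposition~\ref{prp:limit}, since $\|H_\sigma^a\|\le e^{-u}$ and $u\le a$. As $G_{a,s}(s)=a$, the profile
$$g_\sigma=\inf_{s\ge1}G_{\nu(H_\sigma,s),s}$$
satisfies $g_\sigma(t)\asymp\nu(H_\sigma,t)$. Let $\kappa=\min_\sigma g_\sigma(1)$. By (ii) and Lemma~\ref{lem:start} we have $g_\sigma(t)\le g_\sigma(1)t\lesssim\kappa t$. Hence the profiles $f_\sigma(t)=\min\{g_\sigma(t),\kappa t\}$ are as required.

(b) Let $\kappa$ be the common value at $1$, so that $f_\sigma(t)\le\kappa t$ for all $\sigma$ and $t$. We shall use the fact that contractions $U_1,\dots,U_p$, some of which may be scalars, satisfy
\begin{equation}\label{eq:tensor}
\frac1p\min_i\nu(U_i,t)\le\nu(U_1\otimes\dots\otimes U_p,t)\le\min_i\nu(U_i,t).
\end{equation}
The second inequality is clear. For the first, if $\prod_i\|U_i^n\|\le e^{-t}$ then $\|U_i^n\|\le e^{-t/p}$ for some $i$, and so $\|U_i^{pn}\|\le e^{-t}$.

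\emph{Step 1: the profile of one ordering.} Fix $\sigma\in\Gamma$ and write $f=f_\sigma$. For $s\in\{1,2,4,\dots\}$ let
$$a=f(s),\qquad b=\max\big\{a,(as^{-\beta})^{1/\alpha}\big\},\qquad D_s=e^{-s/a}\Phi_{\lceil b\rceil}.$$
By Proposition~\ref{prp:fast} and \eqref{eq:tensor},
\begin{equation}\label{eq:block}
\nu(D_s,t)\asymp\min\big\{\lceil at/s\rceil,\,b,\,b^\alpha t^\beta\big\},\quad t\ge1.
\end{equation}
At $t=s$ the right-hand side is at least $f(s)$. We claim that it is at most $2f(t)$ for all $t$. If $t\le s$, this holds because $at/s\le f(t)$ by (ii). If $t\ge s$ and $a\le s$, then $b=a\le f(t)$. Finally, if $a>s$, then $b^\alpha=as^{-\beta}$ and $b>s$, and (iii) gives
$$\max\{f(t),t\}\ge a(t/s)^\beta=b^\alpha t^\beta>t,\quad s\le t<b.$$
So $f(t)\ge b^\alpha t^\beta$ for $s\le t<b$, and by (i) it follows that $f(t)\ge b$ for $t\ge b$. This proves the claim.

By Lemma~\ref{lem:ops} there is a realisable family $(W_\tau)$ with $W_\sigma=\bigoplus_sD_s$. Since $f(t)\le2f(s)$ for $s\le t<2s$, we obtain
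\begin{equation}\label{eq:W}
\nu(W_\sigma,t)=\sup_s\nu(D_s,t)\asymp f_\sigma(t),\quad t\ge1.
\end{equation}

\emph{Step 2: slowing down the other orderings.} By \eqref{eq:W} and Lemma~\ref{lem:start} we have $\|(I-W_\tau)^{-1}\|\gtrsim\kappa$ for all $\tau$. So there are a constant $L>0$, depending only on $N$, and unit vectors $u_\tau$ such that $\|(I-W_\tau)u_\tau\|\le L/\kappa$. Let $K_\sigma=0$ and
$$K_\tau x=\frac{\delta\kappa}L\,(x,u_\tau)\,(I-W_\tau)u_\tau,\quad\tau\ne\sigma.$$
Then $\|K_\tau\|\le\delta$, so $(K_\tau)$ is realisable by Proposition~\ref{prp:ball}. Define $\eta\in(0,1)$ by $\eta/(1-\eta)=L/(\delta\kappa)$, and consider the realisable family
$$H^\sigma_\tau=(1-\eta)W_\tau+\eta K_\tau,\quad\tau\in\Gamma.$$
We have $H^\sigma_\sigma=(1-\eta)W_\sigma$, while $H^\sigma_\tau u_\tau=(1-\eta)u_\tau$ for $\tau\ne\sigma$. Moreover $1-\eta\ge e^{-L/(\delta\kappa)}$, so that $\nu(1-\eta,t)\gtrsim\kappa t$. Using \eqref{eq:tensor} and \eqref{eq:W} we conclude that
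\begin{equation}\label{eq:step2}
\nu(H^\sigma_\sigma,t)\asymp f_\sigma(t),\qquad\nu(H^\sigma_\tau,t)\gtrsim\kappa t\quad(\tau\ne\sigma).
\end{equation}

\emph{Step 3: combining the orderings.} Carry out the first two steps for every $\sigma\in\Gamma$, and let
$$H_\tau=e^{-1/\kappa}\bigotimes_{\sigma\in\Gamma}H^\sigma_\tau,\quad\tau\in\Gamma.$$
By parts (c) and (e) of Lemma~\ref{lem:ops} these are the return operators of independent subspaces. Since $f_\tau(t)\le\kappa t$, it follows from \eqref{eq:tensor} and \eqref{eq:step2} that $\nu(H_\tau,t)\asymp f_\tau(t)$ for all $\tau$ and $t$.

If in Step~1 we use only the values $s\le t_0$, then \eqref{eq:W} and the subsequent estimates remain valid for $1\le t\le t_0$. All the operators are then matrices, and Lemma~\ref{lem:ops}(e) gives a finite-dimensional realisation.
\end{proof}

We can now say exactly how much may be gained by reordering.

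\begin{cor}\label{cor:gain}
If $t\ge1$ and $n_\sigma(t)=n<\infty$ for some ordering $\sigma$, then
$$n_\tau(t)\lesssim nt^{1-2/N}+tn^{1-2/N},\quad\tau\in\Gamma.$$
Conversely, given any $n,t\ge1$ and any subset $\Gamma_0$ of $\Gamma$, there are independent subspaces of a finite-dimensional space such that
$$n_\sigma(t)\asymp n\quad(\sigma\in\Gamma_0),\qquad n_\tau(t)\asymp nt^{1-2/N}+tn^{1-2/N}\quad(\tau\in\Gamma\setminus\Gamma_0).$$
\end{cor}

\begin{proof}
By \eqref{eq:nu}, \eqref{eq:sub}, Lemma~\ref{lem:start} and \eqref{eq:first},
$$n_\tau(t)\lesssim t\,\nu(H_\tau,1)\lesssim t\,\nu(H_\sigma,1)\lesssim t\max\{n^\alpha,nt^{-\beta}\},$$
which is the first assertion. For the second, the profile $G_{n,t}$ in \eqref{eq:G} takes the value $n$ at $t$ and the value $\kappa=\max\{n^\alpha,nt^{-\beta}\}$ at $1$. Apply Theorem~\ref{thm:profiles}(b) with $t_0=t$, using this profile on $\Gamma_0$ and the profile $s\mapsto\kappa s$ on its complement.
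\end{proof}

\begin{rem}
The same arguments show how large a dimension is needed for the extreme behaviour found in Section~\ref{sec:rates}. Suppose that $\dim X=d$ and that $\sigma$ terminates. After passing to $M^\perp$ we have $H_\sigma^d=0$, so Proposition~\ref{prp:limit} with $m=s=d$ gives $\nu(H_\sigma,1)\lesssim d^\alpha$. Since $\rho_\tau\le\exp(-1/\nu(H_\tau,1))$, Lemma~\ref{lem:start} implies that
$$1-\rho_\tau\gtrsim d^{-(1-2/N)},\quad\tau\in\Gamma.$$
For $N\ge4$ this is sharp. Indeed, apply Step~2 above to a family with $W_\sigma=\Phi_m$, taking $\kappa=m^\alpha$, and then use Lemma~\ref{lem:ops}(d). We obtain subspaces of a space of dimension at most $N!\,m$ for which $\sigma$ terminates and $1-\rho_\tau\lesssim m^{-(1-2/N)}$ for every $\tau\ne\sigma$.
\end{rem}

\end{document}
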